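# VIETORIS-CONTINUOUS MOTION OF SOLID CONVEX CONSTRAINTS CHARACTERIZES SEPARABLE REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

Tian's existence theorem for generalized quasi-variational-like inequalities allows upper and lower semi-continuous constraint correspondences whose values are closed, convex, and solid. This paper determines when such a correspondence on an interval can be nonconstant. In a nonzero Banach space this is possible if and only if the space is separable and reflexive. With interiors taken relative to a closed bounded convex set having more than one point, it is possible if and only if that set is separable and weakly compact. In infinite dimensions, no nonconstant correspondence of the first kind is Hausdorff continuous. Yet inside a separable weakly compact convex set, correspondences of the second kind approximate every Hausdorff continuous convex constraint uniformly. Applications to value functions and quasi-convex minimization are given.

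**1. Introduction.** A quasi-variational inequality differs from a variational inequality in that its constraint set $K(x)$ moves with the unknown $x$. Tian [15, Theorem 1] treats a general form of the problem on a weakly compact convex subset of a separable Banach space. He requires $K$ to be upper and lower semi-continuous into the norm topology, that is, Vietoris continuous. Its values must be closed and convex, and either finite dimensional or solid. Only the solid alternative admits infinite dimensional constraint sets, so it is natural to ask whether a solid constraint satisfying these conditions can move at all.

The obvious candidates fail. If $B$ is the unit ball of an infinite dimensional space, neither $t\mapsto(1+t)B$ nor $t\mapsto te+B$, with $e\ne0$, is upper semi-continuous. The reason goes back to Choquet [5] and was developed by Dolecki and Rolewicz [8]: the new points of an upper semi-continuous correspondence must accumulate on a compact set. Later work on quasi-variational problems often avoids the difficulty by using closed graphs or Mosco-type continuity (e.g., Cotrina and Svensson [6], Kanzow and Steck [9]). Spaces of convex sets have been studied in detail when the sets are compact (Nadler, Quinn, and Stavrakas [11]) and under the Hausdorff distance (Banakh, Hetman, and Sakai [3]). The closest geometric results we know concern the drop property, which relates reflexivity to the enlargement of a ball by one point (Rolewicz [14], Montesinos [10]). To our knowledge, none of this work decides whether a solid convex set can move continuously through an interval of parameter values.

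In this paper we answer the question. In a separable reflexive space, any two solid closed convex sets are joined by a continuous path of such sets. In every other Banach space, all such paths are constant (Theorem 5). The relative version characterizes the separable weakly compact convex sets, which are the sets used in [15] (Theorem 4). Necessity is proved by a category argument in the bidual. Sufficiency is proved by constructing a decreasing family of convex functions which, immediately after each instant, changes only on sets of arbitrarily small diameter.

**2. Notation and definitions.** Let $E$ be a real Banach space with closed unit ball $B=B_E$. Topological terms in $E$ refer to the norm unless stated otherwise. Let $T$ be a topological space. A correspondence $K:T\to2^E$ is *upper semi-continuous* (u.s.c.) if $\{t:K(t)\subset V\}$ is open whenever $V$ is open. It is *lower semi-continuous* (l.s.c.) if $\{t:K(t)\cap V\neq\varnothing\}$ is open whenever $V$ is open. It is *continuous* if both conditions hold, and *H-continuous* if it is continuous for the Hausdorff distance $d_H$.

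A *constraint* is a correspondence with nonempty closed convex values. A subset of $X\subset E$ is *solid in $X$* if it has nonempty interior relative to $X$, and *solid* if it is solid in $E$. A set is *boundedly (weakly) compact* if its intersection with each closed ball is (weakly) compact.

Given $K:X\to2^X$, $F:X\to2^Y$, $\phi:X\times Y\times X\to\mathbb R\cup\{\pm\infty\}$, and $\gamma\in\mathbb R$, the *generalized quasi-variational-like inequality problem* (GQVLIP), in the functional form of [15], asks for $(x,y)$ with
$$x\in K(x),\qquad y\in F(x),\qquad \phi(x,y,z)\le\gamma\quad\text{for all }z\in K(x).$$

REMARK 1. The other main theorem of [15] takes $K$ to be u.s.c. with open lower sections. There our question is immediate. Each set $\{x:z\in K(x)\}$ is open and closed, so $K$ is constant on the convex set $X$.

REMARK 2. Let $C$ be closed and convex, $z\in C$, and $\eta>0$. A suitable homothety centered at $z$ carries $C\cap rB$ onto a closed convex subset of $C\cap(z+\eta B)$. Thus, if the latter set is separable, compact, or weakly compact, then $C$ is respectively separable, boundedly compact, or boundedly weakly compact.

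We need four lemmas. Lemma 1 is due to Asplund [2] (see also [13]). Lemma 2 is due to Davis, Figiel, Johnson, and Pełczyński [7]. Lemma 3 is standard, its first part being a weak form of Choquet's theorem.

LEMMA 1. *A continuous convex function on a separable reflexive space is Fréchet differentiable at a dense set of points.*

LEMMA 2. *If $X$ is a separable weakly compact subset of $E$, there are a separable reflexive space $R$ and an injective bounded linear operator $J:R\to E$ with $X\subset J(B_R)$.*

LEMMA 3. (i) *Let $K:[0,1]\to2^E$ be u.s.c. For each $t$ and $\varepsilon>0$ there is a finite set $M$ such that $K(s)\subset K(t)\cup(M+\varepsilon B)$ for all $s$ near $t$.*

(ii) *A finite intersection of closed-valued u.s.c. correspondences into $E$ is u.s.c.*

PROOF. If (i) fails, we can choose inductively $s_n\to t$ and $z_n\in K(s_n)\setminus K(t)$ with mutual distances greater than $\varepsilon$. The complement of $\{z_1,z_2,\dots\}$ is open and contains $K(t)$ but no $K(s_n)$, a contradiction.

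For (ii), suppose $K_1(t)\cap K_2(t)\subset V$ with $V$ open. Choose disjoint open sets $W_i\supset K_i(t)\setminus V$. For $s$ near $t$ we have $K_i(s)\subset V\cup W_i$, and hence $K_1(s)\cap K_2(s)\subset V$. □

Let $V$ be a set-valued map on a compact interval $I$. Denote by $N(V)$ the closed set of points at which $V$ is not locally constant. We consider two conditions.

(A) Every $t\in I$ has a neighborhood on which $V(s)\subset V(t)$.

(B) If $V$ is constant on an open subinterval, it is constant on the closure of that subinterval.

LEMMA 4. (i) *Under* (A), *the restriction of $V$ to a nonempty closed set $N\subset I$ is locally constant on a dense open subset of $N$.*

(ii) *Under* (B), *for $t_1\in N(V)$ and $t\in I$ there is $b\in N(V)$ between $t$ and $t_1$, endpoints included, with $V(t)=V(b)$.*

(iii) *Under both conditions, $V$ is constant.*

PROOF. (i) Let $N_k$ consist of those $t\in N$ for which $V(s)\subset V(t)$ whenever $|s-t|<1/k$. By Baire's theorem, each nonempty open subset of $N$ contains, for some $k$, a nonempty open set $U$ of diameter less than $1/k$ in which $N_k$ is dense. Then $V$ has a single value $V_0$ on $U\cap N_k$, and $V(s)\subset V_0$ for $s\in U$. Condition (A) at $s$ and the density of $N_k$ give the reverse inclusion.

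(ii) Among the points of $N(V)$ between $t$ and $t_1$, take the one nearest to $t$ and apply (B).

(iii) If $N(V)\neq\varnothing$, then by (i) the restriction of $V$ to $N(V)$ is constant near some $t_1\in N(V)$. By (ii), $V$ itself is constant near $t_1$, a contradiction. □

**3. A rigidity theorem for general constraints.** The following theorem needs no assumption on interiors.

THEOREM 1. *Let $K:[0,1]\to2^E$ be a nonconstant continuous constraint. Then*

(a) *every value of $K$ is separable;*

(b) *some value of $K$ is boundedly weakly compact;*

(c) *if $K$ is also H-continuous, every value is boundedly compact.*

PROOF. For (a) and (c) it suffices to treat a value $K(t)$ which is not contained in some other value $K(s)$. Indeed, such a value exists, and any remaining value is contained in it. After reparametrizing, we may take $s=0$ and $t=1$.

(a) Fix $\varepsilon>0$. Say that $t$ is *reached* if there is a countable set $M$ with
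$$K(s)\subset K(0)\cup\{z:\operatorname{dist}(z,M)\le\varepsilon\}\qquad\text{for all }s\le t.$$
The point $0$ is reached. So is the supremum $t^*$ of the reached points: a countable union of sets $M$ serves for all $s<t^*$, and lower semi-continuity covers $s=t^*$ because the right side is closed. By Lemma 3(i), $t^*=1$. Since $\varepsilon$ is arbitrary, $K(1)\setminus K(0)$ is separable. This set is nonempty and open in $K(1)$, so Remark 2 applies.

(c) Put
$$m(t)=\inf\{\varepsilon>0:K(t)\subset(K(0)\cup M)+\varepsilon B\text{ for some finite }M\}.$$
By H-continuity, $m$ is finite and continuous, and $m(0)=0$. By Lemma 3(i), for each $t$ and $\varepsilon>0$ we have $m(s)\le\max\{m(t),\varepsilon\}$ for $s$ near $t$. If $m(1)>0$, this fails for $\varepsilon=m(1)/2$ at the largest $t$ with $m(t)\le\varepsilon$. Hence $m(1)=0$. Every subset of $K(1)$ at positive distance from $K(0)$ is therefore totally bounded, and Remark 2 applies again.

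(b) Choose $r$ so large that every $K(t)$ meets the interior of $rB$ and $t\mapsto K(t)\cap rB$ is nonconstant. This is possible by lower semi-continuity and compactness of $[0,1]$. The truncated constraint is u.s.c. by Lemma 3(ii). It is l.s.c. because $K(t)\cap\operatorname{int}rB$ is dense in $K(t)\cap rB$. By Remark 2, we may thus assume that all values lie in $rB$.

Suppose that no value is weakly compact. Let $\widehat K(t)$ be the weak* closure of $K(t)$ in $E^{**}$, and put $d(\xi)=\operatorname{dist}(\xi,E)$ for $\xi\in E^{**}$. Then $\widehat K(t)\cap E=K(t)$ and $\widehat K(t)\not\subset E$. Taking weak* closures in Lemma 3(i) shows that, for every $\varepsilon>0$,
$$t\mapsto\widehat K(t)\cap\{d>\varepsilon\}\quad\text{satisfies (A).}\tag{1}$$
Also, $K$ satisfies (B) by continuity, and $N(K)\ne\varnothing$.

By Lemma 4(i) and Baire's theorem, there is $t_1\in N(K)$ at which each of the maps (1) with $\varepsilon=1/k$, restricted to $N(K)$, is locally constant. Choose $\xi_0\in\widehat K(t_1)\setminus E$. Then $\xi_0\in\widehat K(t)$ for all $t\in N(K)$ near $t_1$. By Lemma 4(ii), applied to $K$, this holds for all $t$ in a compact interval $I$ which is a neighborhood of $t_1$ in $[0,1]$.

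For $0<\varepsilon<d(\xi_0)$ define
$$\Omega=\{\xi\in E^{**}:d>\varepsilon\text{ on the segment }[\xi_0,\xi]\},\qquad V(t)=\widehat K(t)\cap\Omega\quad(t\in I).$$
The set $\Omega$ is norm open and star-shaped about $\xi_0$. By (1), $V$ satisfies (A).

We claim that $V$ satisfies (B). Suppose $V$ is constant on an open interval $I'\subset I$ with endpoint $b$, and fix $t_0\in I'$. By (A), $V(t_0)\subset V(b)$. Conversely, let $\xi\in V(b)$, and let $\zeta$ be the point of $[\xi_0,\xi]\cap\widehat K(t_0)$ nearest to $\xi$. Then $\zeta\in V(t_0)=V(t)$ for all $t\in I'$. Since $\Omega$ is open, there is $\theta\in(0,1)$ with $(1-\theta)\zeta+\theta rB\subset\Omega$. Consequently,
$$(1-\theta)\zeta+\theta K(t)\subset V(t)\subset\widehat K(t_0)\qquad(t\in I').$$
The weak* closed set $\{u\in E^{**}:(1-\theta)\zeta+\theta u\in\widehat K(t_0)\}$ thus contains $K(t)$ for all $t\in I'$. By lower semi-continuity it contains $K(b)$, and hence $\widehat K(b)$. Therefore $(1-\theta)\zeta+\theta\xi\in\widehat K(t_0)$. The choice of $\zeta$ forces $\zeta=\xi$, which proves the claim.

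By Lemma 4(iii), $V$ is constant on $I$, whatever the choice of $\varepsilon$. Now let $s,t\in I$, $u\in K(s)$, and $0<\lambda<1$, and take $\varepsilon<(1-\lambda)d(\xi_0)$. Since $d((1-\lambda')\xi_0+\lambda'u)=(1-\lambda')d(\xi_0)$ for $0\le\lambda'\le\lambda$, we obtain
$$(1-\lambda)\xi_0+\lambda u\in V(s)=V(t)\subset\widehat K(t).$$
Letting $\lambda\to1$ gives $u\in K(t)$. Thus $K$ is constant on $I$, contrary to $t_1\in N(K)$. □

REMARK 3. In (b), "some" cannot be replaced by "every." Given a separable closed convex set $C$ with more than one point, let $K(t)$, $t<1$, be a continuously increasing polytope in $C$ which absorbs a dense sequence one point at a time. Put $K(1)=C$. Then $K$ is continuous. The difficulty lies in keeping the values solid throughout the motion.

**4. Existence theorems for moving constraints.** Let $R$ be a separable reflexive space. A *control* is a nonnegative convex function $\rho$ on $R$ which is bounded on bounded sets. The term is adapted from the theory of differences of convex functions [16]. We say that $\rho$ *controls* a function $a$ if $\rho-a$ is convex. The functions $a:R\to[0,1]$ controlled by a fixed $\rho$ are equi-Lipschitz on bounded sets. For any sequence of controls $\rho_j$, the sum $\sum_j\rho_j/n_j$ is a control provided $n_j\ge2^j\sup_{jB_R}\rho_j$.

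A *sweep* is a nondecreasing family $(a_\alpha)_{\alpha\le\kappa}$ of functions $R\to[0,1]$, indexed up to a countable ordinal $\kappa$, such that

(i) $a_0=0$ and $a_\kappa=1$;

(ii) $a_\lambda=\sup_{\alpha<\lambda}a_\alpha$ at each limit ordinal $\lambda$;

(iii) the functions $a_\alpha$ have a common control.

Its *steps* are the sets $D_\alpha=\{u:a_{\alpha+1}(u)\ne a_\alpha(u)\}$, $\alpha<\kappa$. The next three lemmas produce sweeps with small steps.

LEMMA 5. *For $c\in R$ and $\eta>0$ there is a sweep each of whose steps lies in a closed convex set on which the oscillation of $\|\cdot-c\|$ is at most $\eta$.*

PROOF. Assume $c=0$. Put $q(u)=\|u\|^2$ and $\delta=\eta^2/8$. For $p\in R^*$ let
$$\Delta(u,p)=\|u\|^2-p(u)+\tfrac14\|p\|^2\ \ge\ \big(\|u\|-\tfrac12\|p\|\big)^2 .$$
The set $S_p=\{u:\Delta(u,p)\le2\delta\}$ is closed and convex, and the norm oscillates on it by at most $\eta$.

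Let $f$ be convex, with $q-\delta\le f\le q$ and $f\ne q-\delta$. We construct a convex function $g\neq f$ with $q-\delta\le g\le f$ such that $\{g\ne f\}$ lies in some $S_p$.

By Lemma 1, $f$ has a Fréchet derivative $p$ at some $u_0$ with $f(u_0)>q(u_0)-\delta$. Choose $\theta\in(0,1]$ with $\theta(\|p\|+1+\sqrt\delta)\le\delta$. Then choose $r>0$ such that
$$f(u_0+h)\le f(u_0)+p(h)+\theta r/2\qquad(\|h\|\le r).\tag{2}$$
Put $\sigma=\min\{\theta r/2,\ f(u_0)-q(u_0)+\delta\}$. Let $g$ be the supremum of the continuous affine functions $\ell\le f$ with $\ell(u_0)\le f(u_0)-\sigma$. Every continuous affine minorant of $q-\delta$ is among them. Hence $q-\delta\le g\le f$ and $g(u_0)<f(u_0)$.

Suppose $g(u)<f(u)$. Take a continuous affine function $\ell\le f$ with $\ell(u)=f(u)$, and let $p'$ be its linear part. Necessarily $\ell(u_0)>f(u_0)-\sigma$. By (2), $(p'-p)(h)\le\theta r$ for $\|h\|\le r$, so $\|p'-p\|\le\theta$. From $\ell\le q$ we get $\ell(0)\le-\|p'\|^2/4$. Together with $q(u)-\delta\le\ell(u)$, this gives $\Delta(u,p')\le\delta$. In particular, $\|u\|\le(\|p\|+1)/2+\sqrt\delta$, and so
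$$\Delta(u,p)\le\delta+\theta\|u\|+\tfrac14\theta(2\|p\|+1)\le2\delta .$$
Thus $u\in S_p$, as required.

Start with $f_0=q$. Apply this construction at successor ordinals as long as $f_\alpha\ne q-\delta$, and take infima at limit ordinals. All $f_\alpha$ are convex and continuous. Their strict epigraphs form a strictly increasing well-ordered family of open sets in the second countable space $R\times\mathbb R$. The process therefore stops at a countable $\kappa$, with $f_\kappa=q-\delta$. The functions $a_\alpha=(q-f_\alpha)/\delta$ form the desired sweep, with control $q/\delta$. □

LEMMA 6. *Let $(a_\alpha)_{\alpha\le\kappa}$ be a sweep with control $\rho$ and steps $D_\alpha$. For each $\alpha<\kappa$, let $b^\alpha$ be a sweep with control $\rho_\alpha$. Then there is a sweep containing all the $a_\alpha$, each of whose steps lies in the intersection of some $D_\alpha$ with a step of $b^\alpha$.*

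*If all $\rho_\alpha$ equal $\rho'$, then for any positive integer $n$ the new sweep can be chosen with control $\rho+\rho'/n$ and with consecutive members differing by at most $1/n$.*

PROOF. Choose positive integers $n_\alpha$ such that $\bar\rho=\rho+\sum_\alpha\rho_\alpha/n_\alpha$ is a control. For the second assertion, take instead $n_\alpha=n$ and $\bar\rho=\rho+\rho'/n$. Between $a_\alpha$ and $a_{\alpha+1}$ insert the functions
$$\min\Big\{a_{\alpha+1},\ a_\alpha+\frac{m+b^\alpha_\beta}{n_\alpha}\Big\},\qquad m=0,\dots,n_\alpha-1,\tag{3}$$
ordered first by $m$ and then by $\beta$. They increase from $a_\alpha$ to $a_{\alpha+1}$. Concatenating these families over $\alpha$ gives a countable well-ordered family satisfying (i) and (ii). Subtracting (3) from $\bar\rho$ gives the maximum of two convex functions, which proves (iii). The assertions about steps and differences follow directly from (3). □

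The idea of making the distances to a dense set of points almost constant, used next, is akin to one in the renorming theorem of Odell and Schlumprecht [12].

LEMMA 7. *For each $\varepsilon>0$ there is a sweep whose steps have diameter at most $\varepsilon$.*

PROOF. Call $A\subset R$ *good* if some sweep satisfies $\operatorname{diam}(A\cap D)\le\varepsilon$ for all its steps $D$, and *bad* otherwise. Every set of diameter at most $\varepsilon$, including the empty set, is good. By Lemma 6, $A$ is good whenever there is a sweep such that $A\cap D$ is good for each step $D$.

Suppose $R$ is bad, and let $(c_j)$ be dense in $R$. By Lemma 5 and the preceding observation, we can choose inductively bad closed convex sets
$$R\supset A_1\supset A_2\supset\cdots$$
such that $\|\cdot-c_j\|$ oscillates by at most $\varepsilon/4$ on $A_j$. These sets are nonempty and bounded, so by reflexivity they have a common point $u$. Choose $j$ with $\|u-c_j\|\le\varepsilon/4$. Then $A_j\subset c_j+(\varepsilon/2)B_R$, so $A_j$ is good, a contradiction. □

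We now combine the sweeps of all scales into one family with a real parameter.

THEOREM 2. *On a separable reflexive space $R$ there are a control $\rho$ and functions $a_t:R\to[0,\infty)$, $t\ge0$, such that*

(a) *$a_t(u)$ is jointly continuous and nondecreasing in $t$, with $a_0=0$ and $a_{t+1}=a_t+1$;*

(b) *$\rho-a_t$ is convex for each $t$;*

(c) *for each $t$, the diameter of $\{u:a_s(u)\ne a_t(u)\}$ tends to zero as $s\downarrow t$.*

PROOF. By Lemma 7, choose sweeps $b^k$ with controls $\rho_k$ and steps of diameter at most $1/k$. Choose integers $n_k\ge k$ such that $\rho=\sum_k\rho_k/n_k$ is a control. Let $\mathcal S_0$ be the sweep consisting of $0$ and $1$. Obtain $\mathcal S_k$ from $\mathcal S_{k-1}$ by the second assertion of Lemma 6, using $b^k$ at every step and $n=n_k$. Then $\mathcal S_{k-1}\subset\mathcal S_k$, and $\rho$ controls every member. Consecutive members of $\mathcal S_k$ differ by at most $1/k$, and they differ only on a set of diameter at most $1/k$.

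Let $\mathcal S$ be the closure of $\bigcup_k\mathcal S_k$ in the product space $[0,1]^R$. It is compact, linearly ordered, and controlled by $\rho$. In particular, its members are equi-Lipschitz on bounded sets. For a dense sequence $(c_j)_{j\ge1}$ in $R$, the function
$$\mu(a)=\sum_j2^{-j}a(c_j)$$
is continuous and strictly increasing on $\mathcal S$. It is therefore a homeomorphism onto a closed subset of $[0,1]$.

Fix $t\in[0,1)$ and $k\ge1$. By (ii), the first member of $\mathcal S_k$ at which $\mu$ exceeds $t$ has a successor index. Hence there are consecutive members $a,a'$ of $\mathcal S_k$ with
$$\mu(a)\le t<\mu(a')\le\mu(a)+1/k.\tag{4}$$
It follows that $\mu(\mathcal S)=[0,1]$. Define $a_t=\mu^{-1}(t)$ on $[0,1]$, and extend by $a_{t+1}=a_t+1$. Pointwise continuity in $t$ and the equi-Lipschitz property give (a), and (b) is clear. If $t<s\le\mu(a')$ in (4), then $a\le a_t\le a_s\le a'$. So $\{a_s\neq a_t\}$ has diameter at most $1/k$, which proves (c). □

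Note that $t-1\le a_t\le t+1$. We put $a_\infty=\infty$.

PROPOSITION 1. *Let $R,\rho,a_t$ be as in Theorem 2. Let $A\subset R$ be closed and convex, $g:R\to\mathbb R$ continuous and convex, and $w>0$. Suppose that $g(u_0)+w\rho(u_0)<0$ for some $u_0\in A$. Then*
$$L(t)=\{u\in A:g(u)+w(\rho(u)-a_t(u))\le0\}\tag{5}$$
*is a nondecreasing continuous constraint on $[0,\infty]$, with $L(\infty)=A$.*

PROOF. The values are closed and convex, contain $u_0$, and increase with $t$. If $u\in L(t)$ and $0<\lambda\le1$, then $(1-\lambda)u+\lambda u_0$ satisfies the inequality in (5) strictly. It therefore belongs to $L(s)$ for $s$ near $t$. Thus $L$ is l.s.c.

Suppose $L$ is not u.s.c. at $t$. By monotonicity, $t<\infty$, and there are an open set $V\supset L(t)$, numbers $s_n\downarrow t$, and points $u_n\in L(s_n)\setminus V$. Since $u_m\notin L(t)$, we have
$$a_t(u_m)<a_{s_m}(u_m)\le a_{s_n}(u_m)\qquad(m\ge n).$$
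By Theorem 2(c), $(u_n)$ is a Cauchy sequence. Its limit lies outside $V$, but belongs to $L(t)$ by joint continuity. This is a contradiction. □

Intersecting such one-parameter families gives an approximation theorem for arbitrary metric parameter spaces.

THEOREM 3. *Let $X$ be a separable weakly compact convex subset of $E$, and let $T$ be a metric space. Suppose $G:T\to2^X$ is H-continuous with nonempty convex values. Then for each $\delta>0$ there is a continuous constraint $K:T\to2^X$ such that, for all $x\in T$,*
$$\{z\in X:\operatorname{dist}(z,G(x))\le\delta\}\subset K(x)\subset\{z\in X:\operatorname{dist}(z,G(x))\le5\delta\}.\tag{6}$$
*In particular, the values of $K$ are solid in $X$.*

PROOF. Take $J:R\to E$ from Lemma 2 and put $A=J^{-1}(X)$, a closed convex subset of $B_R$. Take $\rho,a_t$ from Theorem 2, and choose $w>0$ with $w\rho\le\delta$ on $A$.

Choose a locally finite partition of unity $(\psi_j)$ on $T$ and points $x_j$ such that $d_H(G(x),G(x_j))<\delta$ whenever $\psi_j(x)>0$. Define continuous functions $t_j:T\to[0,\infty]$ by
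$$t_j(x)=\frac{\max_i\psi_i(x)}{\psi_j(x)}-1.$$
Let $L_j$ be given by (5) with $g(u)=\operatorname{dist}(Ju,G(x_j))-4\delta$. Proposition 1 applies, with any $u_0\in J^{-1}(G(x_j))$. Put
$$\Lambda(x)=\bigcap_jL_j(t_j(x)),\qquad K(x)=J(\Lambda(x)).$$
Locally, all but finitely many terms of the intersection equal $A$. Hence $\Lambda$ is u.s.c. by Lemma 3(ii).

Suppose $u\in A$ and $\operatorname{dist}(Ju,G(x))\le\delta$. For each $j$ with $\psi_j(x)>0$, the left side of the inequality defining $L_j(t_j(x))$ is at most $2\delta-4\delta+\delta<0$. This gives the first inclusion in (6). It also provides a point at which all the inequalities are strict. The segment argument of Proposition 1 and local finiteness then show that $\Lambda$ is l.s.c.

For each $x$, some $t_j(x)$ is zero. For this $j$ and $u\in\Lambda(x)$ we have $\operatorname{dist}(Ju,G(x_j))\le4\delta$, which gives the second inclusion. Finally, $\Lambda(x)$ is convex and weakly compact, so $K(x)$ is closed and convex. Composition with the continuous map $J$ preserves both semi-continuities. □

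Theorems 1 and 3 answer our question for a convex set.

THEOREM 4. *Let $X$ be a closed bounded convex subset of a Banach space, with more than one point. The following are equivalent:*

(i) *$X$ is separable and weakly compact;*

(ii) *every H-continuous correspondence from a metric space to nonempty convex subsets of $X$ is a uniform $d_H$-limit of continuous constraints with values solid in $X$;*

(iii) *there is a nonconstant continuous constraint $K:[0,1]\to2^X$ with values solid in $X$.*

PROOF. Theorem 3 shows that (i) implies (ii). To obtain (iii) from (ii), approximate $G(t)=\{(1-t)z_0+tz_1\}$ for distinct $z_0,z_1\in X$. Under (iii), Theorem 1 gives a separable weakly compact value. This value contains $X\cap(z+\eta B)$ for some $z\in X$ and $\eta>0$, so (i) follows from Remark 2. □

For the whole space we have the following alternative.

THEOREM 5. *If the Banach space $E$ is separable and reflexive, any two solid closed convex subsets of $E$ are the end values of a continuous constraint on $[0,1]$ with solid values. Otherwise, every continuous constraint $[0,1]\to2^E$ with solid values is constant.*

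PROOF. A solid set contains a closed ball, so the second assertion follows from Theorem 1(a) and (b).

For the first, let $C$ be closed and convex with $z+\eta B\subset C$. In Proposition 1 take $R=E$, $g(u)=\|u-z\|-\eta$, and $w$ with $w\rho(z)<\eta$. The choices $A=C$ and $A=E$ give the same set $L(0)$, which is a neighborhood of $z$ contained in $z+\eta B$. They give continuous paths of solid sets from $L(0)$ to $C$ and from $L(0)$ to $E$. Thus every such $C$ is joined to $E$. Reparametrizing and concatenating these paths completes the proof. □

**5. Applications.** We first return to the GQVLIP and then consider two questions in optimization.

5.1. *The constraints of the GQVLIP.* Write $X_w$ for $X$ with the weak topology. Call $K:X_w\to2^X$ *admissible* if it satisfies hypothesis (i) of [15, Theorem 1]. This means that it is a continuous constraint and that each value is finite dimensional or solid.

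COROLLARY 1. *Let $X$ be a solid weakly compact convex subset of an infinite dimensional separable Banach space.*

(a) *If $K$ is admissible and H-continuous along line segments, then $K$ is constant or all its values are finite dimensional.*

(b) *Every H-continuous constraint $G:X_w\to2^X$ is a uniform $d_H$-limit of admissible constraints $K_n$ with solid values.*

(c) *Let $Y$ be a weakly compact convex subset of a Banach space, $F:X_w\to2^Y$ an u.s.c. constraint, and $\phi$ l.s.c. on $X_w\times Y_w\times X$. If $(x_n,y_n)$ solves the GQVLIP for the constraint $K_n$ of* (b), *then every weak subsequential limit $(x,y)$ solves it for $G$.*

PROOF. (a) A solid value $K(x)$ is not boundedly compact. By Theorem 1(c), $K$ is then constant on each segment starting at $x$.

(b) The space $X_w$ is metrizable, so Theorem 3 applies. A set solid in $X$ is solid, because $X$ is the closure of its interior.

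(c) Along the subsequence, $d_H(K_n(x_n),G(x))\to0$ and $\operatorname{dist}(y_n,F(x))\to0$. The distance to a convex set is weakly l.s.c., so $x\in G(x)$ and $y\in F(x)$. Each $z\in G(x)$ is a norm limit of points $z_n\in K_n(x_n)$. Hence $\phi(x,y,z)\le\liminf\phi(x_n,y_n,z_n)\le\gamma$. □

Thus the solid case of Tian's theorem contains no nonconstant H-continuous constraint, although it comes arbitrarily close to all of them.

5.2. *Value functions.* Berge's theorem [4] gives continuity of optimal values under continuous compact-valued constraints. The next result determines when this conclusion can hold for a moving solid constraint.

COROLLARY 2. *A nonzero Banach space $E$ is separable and reflexive if and only if there is a nonconstant constraint $K:[0,1]\to2^E$ with solid values such that $v_f(t)=\sup_{K(t)}f$ is continuous for every bounded continuous $f:E\to\mathbb R$.*

PROOF. By Theorem 5, it suffices to recall why continuity of all $v_f$ is equivalent to continuity of $K$. If $K$ is continuous, apply the definitions to the open sets $\{f>c\}$ and $\{f<c\}$. Conversely, let $V\ne E$ be open. Lower semi-continuity follows by taking $f=\min\{1,\operatorname{dist}(\cdot,E\setminus V)\}$. If $K(t)\subset V$, upper semi-continuity follows by taking a continuous $f:E\to[0,1]$ equal to $0$ on $K(t)$ and to $1$ outside $V$. □

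5.3. *Minimization over arbitrary closed sets.* Quasi-convex functions all of whose local minimizers are global are studied in [1]. We ask when such a function can attain its infimum on every nonempty closed set, whether or not the set is convex or weakly closed.

THEOREM 6. *A nonzero Banach space $E$ is separable and reflexive if and only if there is a l.s.c. quasi-convex function $\tau:E\to\mathbb R$ such that*

(i) *the sublevel sets of $\tau$ are bounded;*

(ii) *every local minimizer of $\tau$ is a global minimizer;*

(iii) *$\tau$ attains its infimum on every nonempty norm closed subset of $E$.*

PROOF. Let $E$ be separable and reflexive. Apply Proposition 1 with $A=R=E$, $w=1$, and $g(u)=\|u\|-\rho(0)-1$. The sets $L(t)$, $t<\infty$, are bounded and cover $E$. Put $\tau(u)=\min\{t\ge0:u\in L(t)\}$. Then $\{\tau\le t\}=L(t)$ for $t\ge0$, so $\tau$ is l.s.c., quasi-convex, and satisfies (i). If $\tau(u)=t>0$, lower semi-continuity of $L$ shows that every neighborhood of $u$ meets some $L(s)$ with $s<t$. This gives (ii). For a nonempty closed set $C$, upper semi-continuity makes $\{t:L(t)\cap C\neq\varnothing\}$ closed. This gives (iii).

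Conversely, given $\tau$, put $K(t)=\{\tau\le t\}$ for $t>\min_E\tau$. By (iii), $K(t)$ meets a nonempty closed set $C$ exactly when $t\ge\inf_C\tau$. By (ii), it meets a nonempty open set $V$ exactly when $t>\inf_V\tau$. Thus $K$ is a continuous constraint. By Baire's theorem, $K(n)$ is solid for some $n$. By (i), $K$ is nonconstant on some interval $[n,n']$. Theorem 5 now shows that $E$ is separable and reflexive. □

REMARK 4. Condition (ii) cannot be omitted, since $\lceil\|u\|\rceil$ has all the other properties in every Banach space. Also, in infinite dimensions $\tau$ cannot be continuous. Indeed, the boundary of a solid sublevel set $\{\tau\le t\}$ contains a uniformly separated sequence. If $\tau$ were continuous, moving these points slightly outside the set would give a closed set on which $\tau>t$ and $\inf\tau=t$.
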